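\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\bA}{\bm A}
\newcommand{\bG}{\bm G}
\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}
\newcommand{\bY}{\bm Y}
\newcommand{\bD}{\bm\Delta}
\newcommand{\bL}{\bm\Lambda}
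\newcommand{\be}{\bm e}
\newcommand{\bw}{\bm w}
\newcommand{\bv}{\bm v}
\newcommand{\bxi}{\bm\xi}
\newcommand{\beps}{\bm\epsilon}

\title{A Corrected Sign-Flip Calibration with Optimal Size Accuracy\\
for High-Dimensional Covariance Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration is constructed for the Frobenius-norm comparison of two
covariance matrices when the means are unknown and the two distributions may
differ. The \(F\)-type test of Wang (2026a) has size error at most
\(\varepsilon_{\rm WS}+o(1)\), where the matching error
\(\varepsilon_{\rm WS}\) need not vanish. Under the same fourth-moment
condition on quadratic features, the present test has size error
\(O(n^{-2})\), with \(n\) the smaller sample size. This finite-sample bound
is uniform over the dimension, the spectrum and the ratio of the sample
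sizes, and it needs no trace or continuity condition. With \(q>2\) feature
moments, the same test has error \(O(n^{2-q})\). The procedure subtracts an
explicit pairwise correction from a smoothed sign-flip test and runs in
polynomial time. Under a trace condition, its power can be made uniformly
close to that of the Li--Chen test with the oracle critical value. A matching
lower bound shows that \(n^{2-q}\) is the smallest possible order of size
error among all tests with nearly that power.
\end{abstract}

\section{Introduction}\label{sec:intro}
When there are many variables, two covariance matrices are commonly compared
through an estimate of their squared Frobenius distance. The null
distribution of such an estimate depends on an unknown spectrum determined by
fourth moments. We ask how accurately a nominal level can be attained when
nothing is known about this spectrum.

For \(i=1,2\), let \(\bm X_{i1},\ldots,\bm X_{in_i}\) be a random sample in
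\(\R^p\) with unknown mean \(\bm\mu_i\) and covariance matrix
\(\bm\Sigma_i\), the two samples being independent. The problem is to test
\[
 H_0:\bm\Sigma_1=\bm\Sigma_2\quad\text{against}\quad
 H_1:\bm\Sigma_1\ne\bm\Sigma_2
\]
at a fixed level \(\alpha\in(0,1)\). The hypothesis restricts nothing but the
covariances, so the pooled observations need not be exchangeable. Throughout,
\(n=\min(n_1,n_2)\), and \(p\) is arbitrary.

\citet{LiChen2012} gave an unbiased estimator of
\(\|\bm\Sigma_1-\bm\Sigma_2\|_F^2\) with a normal calibration, and
\citet{WangZhuZhang2024} used three-cumulant matching to allow for nonnormal
limits. The closest work is \citet{Wang2026a}, who calibrates the Li--Chen
statistic by an \(F\) distribution. Theorem~1 of that paper assumes bounded
directional kurtosis of the quadratic features, balanced sample sizes and a
trace condition, and proves
\begin{equation}\label{eq:old}
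 |\Pp_0(\mathrm{reject})-\alpha|\le\varepsilon_{\rm WS}+o(1).
\end{equation}
Here \(\varepsilon_{\rm WS}\) is the Kolmogorov error of
Welch--Satterthwaite matching. It vanishes for diffuse spectra, but a spiked
example in the same paper has limiting size \(6.14\%\) at the \(5\%\) level.
Removing this term therefore requires a different calibration.

Resampling gives first-order remedies. For the two-sample mean problem,
\citet{WangXu2022} proved that a sign-flip calibration is asymptotically
valid for all spectra. \citet{Wang2026b} did so for a spherical calibration,
with a reference error of order at most \(n^{-1/42}\), and also obtained
noncentral power approximations. \citet{ShuZhu2026} use a multiplier
bootstrap for a studentized covariance statistic. Higher accuracy is hard to
obtain by approximating the null distribution. Without spectral conditions,
the error of a Gaussian quadratic reference for a \(U\)-statistic can be of
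order \(n^{-1/12}\) \citep{HuangOrbanz2024}, and the classical order
\(n^{-1}\) needs several nonnegligible eigenvalues \citep{BentkusGotze1996}.
Errors of order \(n^{-2}\) are known for symmetric bootstrap intervals
\citep{Hall1988}, but they rest on fixed-dimensional Edgeworth expansions.

We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
 |\Pp_0(\mathrm{reject})-\alpha|\le Cn^{-2},
\end{equation}
keeping only the moment condition. More generally, \(q>2\) feature moments
give the order \(n^{2-q}\). The constant depends on a tuning integer, which
can be chosen so that the limiting loss of power relative to the oracle
calibration is as small as desired. We also prove that no test with such
power has a smaller order of size error.

Two observations lead to \eqref{eq:new}. First, a quadratic statistic is
unchanged when all signs are reversed. The size error of a sign-flip test is
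therefore an exact sum of terms that are odd in each of \emph{two}
observations. The parts of these terms that are linear in either observation
have mean zero under \(H_0\). What remains is small and computable, and we
subtract it. Second, the only error left comes from truncating the corrected
rejection probability to \([0,1]\). After a suitable self-normalization,
truncation requires an influential \emph{pair} of observations, and under
\(q\) moments this costs \(O(n^{2-q})\). No distributional approximation
enters the proof of the size bound.

Section~\ref{sec:main} defines the test and states the results, and
Section~\ref{sec:discussion} discusses their scope. The appendices contain
the proofs.

\section{Main results}\label{sec:main}
\subsection{Test statistic}
\subsubsection{Quadratic features}
We use the feature notation of \citet{Wang2026a}. Let \(\svec\) be a linear
isometry from the symmetric \(p\times p\) matrices, with the Frobenius norm,
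onto \(\R^d\), \(d=p(p+1)/2\). Put
\[
 \beps_{ij}=\bm X_{ij}-\bm\mu_i,\qquad
 \bm Z_{ij}=\svec(\beps_{ij}\beps_{ij}^\top),\qquad
 \bm\Omega_i=\Cov(\bm Z_{i1}),
\]
and let \(\bm\Gamma_i\) be the value that \(\bm\Omega_i\) would take for
Gaussian observations with covariance \(\bm\Sigma_i\). Write
\[
 \bD=\svec(\bm\Sigma_1-\bm\Sigma_2),\qquad \delta=\|\bD\|^2,\qquad
 \bV=\frac{\bm\Omega_1}{n_1}+\frac{\bm\Omega_2}{n_2},\qquad J=\tr(\bV^2).
\]
The following conditions involve constants \(q>2\) and \(K<\infty\).

\begin{assumption}\label{ass:moment}
For \(i=1,2\) and all \(\bv\in\R^d\),
\(\ \E|\bv^\top(\bm Z_{i1}-\E\bm Z_{i1})|^q
 \le K(\bv^\top\bm\Omega_i\bv)^{q/2}<\infty\).
\end{assumption}

\begin{assumption}\label{ass:trace}
\(J>0\) and \(\sum_{i=1}^2\tr(\bm\Gamma_i^2)/n_i^2\le KJ\).
\end{assumption}

The hypotheses of \eqref{eq:old} are equivalent to
Assumption~\ref{ass:moment} with \(q=4\), Assumption~\ref{ass:trace}, and
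\(n_1\asymp n_2\to\infty\). Proposition~E.1 of \citet{Wang2026a} verifies
both assumptions, with \(q=4\), for factor models with independent
coordinates. Assumption~\ref{ass:trace} is not needed for our size bound.

\subsubsection{Block contrasts}
Fix an integer \(M\ge2\) with \(n\ge4M\), and set
\(L=\lfloor n/M\rfloor\). From sample \(i\) take \(L\) disjoint consecutive
blocks of size \(m_i=\lfloor n_i/L\rfloor\ge M\). Let \(\bm S_{ij}\) be the
unbiased sample covariance matrix of block \(j\), and define
\[
 \bY_j=\svec(\bm S_{1j}-\bm S_{2j}),\qquad
 G_{jk}=\bY_j^\top\bY_k\quad(j\ne k),\qquad G_{jj}=0 .
\]
The vectors \(\bY_1,\ldots,\bY_L\) are independent and identically
distributed, are free of \(\bm\mu_1\) and \(\bm\mu_2\), and have mean
\(\bD\). Hence, with \(\bG=(G_{jk})\),
\[
 U_{\rm blk}=\frac{\bm1^\top\bG\bm1}{L(L-1)}
\]
is unbiased for \(\delta\). Its average over all within-sample permutations
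is the complete Li--Chen statistic \(U_{\rm full}\). This follows by writing
each \(\bm S_{ij}\) as an average over pairs of observations and using
\citet[Proposition~2]{Wang2026a}.

\subsection{Sign-flip calibration}
\subsubsection{A smoothed rejection probability}
Draw \(\be_1,\ldots,\be_M\) independently and uniformly from
\(\{-1,1\}^L\). Let \(\be_0\) be one further sign vector, and let \(\ave_b\)
denote the average over \(b=0,\ldots,M\). On symmetric \(L\times L\) matrices
with zero diagonal, define the Euclidean norm
\begin{equation}\label{eq:norm}
 |\bA|^2=\|\bA\|_F^2
   +\ave_b\{\|\bA\be_b\|^2+(\be_b^\top\bA\be_b)^2\}.
\end{equation}
Let \(\ell(x)=1/(1+e^{-x})\). For \(\bA\ne\bm0\), define
\(x_0,\ldots,x_M\) and the unique number \(\tau\) by
\begin{equation}\label{eq:tau}
 x_b=\frac{M\,\be_b^\top\bA\be_b}{|\bA|},\qquad
 \ave_b\ell(x_b-\tau)=\alpha,
\end{equation}
and set
\begin{equation}\label{eq:psi}
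 \psi(\bA;\be_0)=\frac\alpha M+\Bigl(1-\frac1M\Bigr)\ell(x_0-\tau),
 \qquad \psi(\bm0;\be_0)=\alpha .
\end{equation}
Then \(\psi(\bG;\bm1)\) is a smoothed Monte Carlo randomization test
\citep{Dwass1957}. The logistic relaxation of ranking in \eqref{eq:tau} is
used in another context by \citet{Amos2019}.

\subsubsection{The pairwise correction}
Draw \(r\) from the density \(2(1-r)\) on \([0,1]\). Given \(r\), draw
\(\bw\in\{-1,1\}^L\) with independent coordinates of mean \(r\). The pair
\((r,\bw)\), the vectors \(\be_1,\ldots,\be_M\) and the data are independent.
For a function \(g(s)\), write
\[
 \mathcal O_sg=\frac{g(1)-g(-1)}2,\qquad \mathcal D_sg=g'(0).
\]
For \(j\ne k\), let \(\bG^{jk}(s,t)\) be the matrix \(\bG\) recomputed with
\(s\bY_j\) and \(t\bY_k\) in place of \(\bY_j\) and \(\bY_k\), and put
\(g_{jk}(s,t)=\psi\{\bG^{jk}(s,t);\bw\}\). If \(\bG^{jk}(0,0)\ne\bm0\), this
function is smooth, and we define
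\begin{equation}\label{eq:Rjk}
 R_{jk}=(\mathcal O_s-\mathcal D_s)(\mathcal O_t-\mathcal D_t)g_{jk}.
\end{equation}
Otherwise \(R_{jk}=0\).

\subsubsection{The feasible test}
The procedure has three steps.
\begin{enumerate}
\item Form \(\bG\), and draw \(\be_1,\ldots,\be_M\), \(r\) and \(\bw\).
\item Compute \(\psi(\bG;\bm1)\) and \(R=\sum_{j<k}w_jw_kR_{jk}\).
\item Reject \(H_0\) if an independent uniform variable on \([0,1]\) is less
than
\[
 \phi_M=\min\bigl[1,\max\{0,\psi(\bG;\bm1)-R\}\bigr].
\]
\end{enumerate}
Neither \(q\) nor \(K\) is used, and no trace is estimated. Inner products of
the block-centered observations give \(\bG\) in \(O\{(n_1+n_2)^2p\}\)
operations. The second step takes \(O(ML^3)\) operations and \(O(L^2)\)
solutions of the monotone scalar equation in \eqref{eq:tau}.

\subsection{Accuracy of the null rejection probability}
\begin{theorem}[Finite-sample size bound]\label{thm:size}
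Suppose that \(H_0\) and Assumption~\ref{ass:moment} hold. There is a
constant \(C\), depending only on \(q\), \(K\) and \(\alpha\), such that
\begin{equation}\label{eq:size}
 |\Pp_0(\mathrm{reject})-\alpha|\le CM^{11q}\,n^{2-q}
\end{equation}
for all \(p\ge1\), \(M\ge2\) and \(n_1,n_2\ge4M\).
\end{theorem}

The proof is in Appendix~\ref{app:size}. For \(q=4\) and fixed \(M\), this is
\eqref{eq:new}. For \(2<q<4\), the theorem covers observations without eighth
moments. Gaussian observations satisfy Assumption~\ref{ass:moment} for every
\(q\), with \(K\) depending only on \(q\). For them the error decreases
faster than any power of \(n\), including in the spiked model where the
\(F\) test has the wrong limiting size.

\begin{remark}[Randomization is not essential]\label{rem:nonrandom}
The conditional rejection probability \(\bar\phi\) given the data is a
symmetric function of \(\bY_1,\ldots,\bY_L\). Suppose that these vectors have
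\(N\) distinct orderings, and reject when the lexicographic rank of the
observed ordering is at most \(N\bar\phi\). If
\(\bm\Sigma_1+\bm\Sigma_2\ne\bm0\), the rejection probability of this
nonrandomized test differs from \(\E\phi_M\) by an amount exponentially small
in \(L\); see Appendix~\ref{app:size}. We do not claim that this version is
efficiently computable.
\end{remark}

\subsection{Power and consistency}
A size bound is informative only together with a power guarantee. Our
benchmark is the Li--Chen test calibrated with knowledge of \(\bV\). Let
\(\bxi\sim N_d(\bm0,\bm I)\), let \(x^o\) be the \(1-\alpha\) quantile of
\(\bxi^\top\bV\bxi-\tr(\bV)\), and define
\[
 \phi^o=\ind\{U_{\rm full}>x^o\},\qquad
 \beta^o=\Pp\{\|\bD+\bV^{1/2}\bxi\|^2-\tr(\bV)>x^o\}.
\]

\begin{theorem}[Equivalence with the oracle calibration]\label{thm:power}
Consider any sequence of null or alternative models satisfying
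Assumptions~\ref{ass:moment}--\ref{ass:trace} with fixed \(q\) and \(K\). If
\(n\to\infty\), \(M\to\infty\) and \(M\le\log n\), then
\[
 \E|\phi_M-\phi^o|\longrightarrow0,\qquad
 \Pp(\mathrm{reject})-\beta^o\longrightarrow0 .
\]
In particular, the test is consistent whenever \(\delta/\sqrt J\to\infty\).
\end{theorem}

Neither the size nor the direction of the signal is restricted. The
spike-aligned alternatives excluded from Theorem~2 of \citet{Wang2026a} are
therefore included. The two theorems combine as follows.

\begin{corollary}\label{cor:both}
Let \(\omega_n\to\infty\) arbitrarily slowly, and take
\(M=\lfloor\min(\omega_n^{1/(11q)},\log n)\rfloor\). Uniformly over models
satisfying Assumptions~\ref{ass:moment}--\ref{ass:trace}, the size error is
\(O(\omega_nn^{2-q})\) and the power is \(\beta^o+o(1)\).
\end{corollary}

\begin{remark}[Relation to the \(F\) test]
Under the sampling, moment and trace conditions of \eqref{eq:old}, suppose
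that \(\tr(\bV^3)/J^{3/2}\to0\). The \(F\) test then rejects when
\(U_{\rm full}>\{z_{1-\alpha}+\op(1)\}\sqrt{2J}\)
\citep[Lemmas~A.3 and D.1]{Wang2026a}, and \(x^o\) has the same expansion.
Every subsequential limit law of \(U_{\rm full}/\sqrt{2J}\) is free of finite
atoms (Appendix~\ref{app:power}). Thus, in the regime where the \(F\) test
was proved valid, it agrees with the test of Corollary~\ref{cor:both} with
probability tending to one.
\end{remark}

\subsection{Optimality of the rate}
For given \((p,n_1,n_2)\), let \(\mathcal P\) be the set of models satisfying
Assumptions~\ref{ass:moment}--\ref{ass:trace}, and let \(\mathcal P_0\) be
its subset on which \(H_0\) holds. Let \(\mathcal T_\varepsilon\) consist of
all tests \(\phi\), randomized or not, such that
\(\E\phi\ge\beta^o-\varepsilon\) throughout \(\mathcal P\).

\begin{theorem}[Minimax size error]\label{thm:minimax}
Let \(q>2\). There are \(K_0=K_0(q)\) and
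\(\varepsilon_0=\varepsilon_0(\alpha)>0\) with the following property. If
\(K\ge K_0\) and \(0<\varepsilon\le\varepsilon_0\), then
\[
 c\,n^{2-q}\le
 \inf_{\phi\in\mathcal T_\varepsilon}\ \sup_{\mathcal P_0}|\E\phi-\alpha|
 \le C\,n^{2-q}
\]
for all \(p\ge1\) and \(n_1,n_2\ge n_0\), where \(c,C,n_0>0\) depend only on
\((q,K,\alpha,\varepsilon)\). The upper bound is attained by \(\phi_M\) with
a fixed \(M\).
\end{theorem}

Under the hypotheses of \eqref{eq:old}, the exponent in \eqref{eq:new} thus
cannot be improved by any other statistic or calibration without giving up
power.

\section{Concluding remarks}\label{sec:discussion}
For tests with nearly the power of the oracle Frobenius test, the attainable
uniform size accuracy is determined by the number of feature moments. Its
order is \(n^{2-q}\) in every dimension.

The results concern orders of magnitude. The factor \(M^{11q}\) has not been
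optimized, so \eqref{eq:size} is not a useful numerical guarantee in small
samples. We report no simulations, and the practical choice of \(M\) remains
to be studied. We have not determined whether \(\omega_n\) can be removed from
Corollary~\ref{cor:both}, where the power loss tends to zero. Finally, the
lower bound uses a concentrated spectrum, and it does not exclude faster rates
over diffuse subclasses.

{\small
\begin{thebibliography}{99}
\bibitem[Amos et~al.(2019)]{Amos2019}
B.~Amos, V.~Koltun and J.~Z. Kolter. The limited multi-label projection
layer. arXiv:1906.08707, 2019.
\bibitem[Bahadur and Savage(1956)]{BahadurSavage1956}
R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical
procedures in nonparametric problems. \emph{Ann. Math. Statist.},
27:1115--1122, 1956.
\bibitem[Bentkus and G\"otze(1996)]{BentkusGotze1996}
V.~Bentkus and F.~G\"otze. Optimal rates of convergence in the CLT for
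quadratic forms. \emph{Ann. Probab.}, 24:466--490, 1996.
\bibitem[Burkholder(1973)]{Burkholder1973}
D.~L. Burkholder. Distribution function inequalities for martingales.
\emph{Ann. Probab.}, 1:19--42, 1973.
\bibitem[Carbery and Wright(2001)]{CarberyWright2001}
A.~Carbery and J.~Wright. Distributional and \(L^q\) norm inequalities for
polynomials over convex bodies in \(\R^n\). \emph{Math. Res. Lett.},
8:233--248, 2001.
\bibitem[Chen and Qin(2010)]{ChenQin2010}
S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with
applications to gene-set testing. \emph{Ann. Statist.}, 38:808--835, 2010.
\bibitem[Dwass(1957)]{Dwass1957}
M.~Dwass. Modified randomization tests for nonparametric hypotheses.
\emph{Ann. Math. Statist.}, 28:181--187, 1957.
\bibitem[Hall(1988)]{Hall1988}
P.~Hall. On symmetric bootstrap confidence intervals.
\emph{J. Roy. Statist. Soc. Ser. B}, 50:35--45, 1988.
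\bibitem[Hoeffding(1952)]{Hoeffding1952}
W.~Hoeffding. The large-sample power of tests based on permutations of
observations. \emph{Ann. Math. Statist.}, 23:169--192, 1952.
\bibitem[Huang and Orbanz(2024)]{HuangOrbanz2024}
K.~H. Huang and P.~Orbanz. Slow rates of approximation of U-statistics and
V-statistics by quadratic forms of Gaussians. arXiv:2406.12437, 2024.
\bibitem[Li and Chen(2012)]{LiChen2012}
J.~Li and S.~X. Chen. Two sample tests for high-dimensional covariance
matrices. \emph{Ann. Statist.}, 40:908--940, 2012.
\bibitem[O'Donnell(2014)]{ODonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University
Press, 2014.
\bibitem[Pinelis(1994)]{Pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem[Shu and Zhu(2026)]{ShuZhu2026}
H.~Shu and T.~Zhu. High-dimensional two-sample covariance testing with
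null-preserving transformations. arXiv:2610.11249, 2026.
\bibitem[Wang et~al.(2024)]{WangZhuZhang2024}
J.~Wang, T.~Zhu and J.-T. Zhang. Two-sample test for high-dimensional
covariance matrices: a normal-reference approach.
\emph{J. Multivariate Anal.}, 2024; arXiv:2212.12338.
\bibitem[Wang(2026a)]{Wang2026a}
P.~Wang. An \(F\)-type normal-reference calibration for high-dimensional
covariance testing. arXiv:2610.30497, 2026.
\bibitem[Wang(2026b)]{Wang2026b}
P.~Wang. Two-sample Behrens--Fisher problems for high-dimensional data:
noncentral normal-reference inference. arXiv:2611.14598, 2026.
\bibitem[Wang and Xu(2022)]{WangXu2022}
R.~Wang and W.~Xu. An approximate randomization test for the high-dimensional
two-sample Behrens--Fisher problem under arbitrary covariances.
\emph{Biometrika}, 109:1117--1132, 2022.
\end{thebibliography}
}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

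\section{Finite-sample identities and bounds}\label{app:identities}
Positive constants \(c\) and \(C\) may change between occurrences. They never
depend on \(p\), \(n_1\), \(n_2\) or \(M\). In this appendix the data are
fixed and the constants are absolute.

\subsection{The sign identity}
Put \(O_{jk}=\mathcal O_s\mathcal O_tg_{jk}\). This is always defined, and
\(|O_{jk}|\le1\). The next proof differentiates in the bias of the signs, as
in the Margulis--Russo formula \citep[Chapter~8]{ODonnell2014}.

\begin{lemma}\label{lem:identity}
For every \(\bG\), the expectation of
\(\psi(\bG;\bm1)-\sum_{j<k}w_jw_kO_{jk}\) over the auxiliary draws is
\(\alpha\).
\end{lemma}
\begin{proof}
For \(\bv\in\{-1,1\}^L\), let \(f(\bv)\) be the mean of \(\psi(\bG;\bv)\)
over \(\be_1,\ldots,\be_M\). Extend \(f\) to a polynomial that is affine in
each coordinate. The norm \eqref{eq:norm} and the number \(\tau\) are
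symmetric in \(\be_0,\ldots,\be_M\). Since \(f(\bm0)\) is the mean of \(f\)
at a uniform sign vector, exchangeability and \eqref{eq:tau} give
\(f(\bm0)=\alpha\). Also \(f(-\bv)=f(\bv)\), so \(\nabla f(\bm0)=\bm0\).
Taylor's formula yields
\begin{equation}\label{eq:taylor}
 f(\bm1)-\alpha
 =\int_0^12(1-r)\sum_{j<k}\partial_j\partial_kf(r\bm1)\,dr
 =\E\sum_{j<k}\partial_j\partial_kf(\bw).
\end{equation}
For \(s,t\in\{-1,1\}\), replacing \(\bG\) by \(\bG^{jk}(s,t)\) has the same
effect on \(\psi\) as multiplying coordinates \(j\) and \(k\) of all the sign
vectors by \(s\) and \(t\). This preserves the law of
\(\be_1,\ldots,\be_M\). Hence
\(\E(w_jw_kO_{jk}\mid\bw)=\partial_j\partial_kf(\bw)\), and
\eqref{eq:taylor} proves the assertion.
\end{proof}

\subsection{A deterministic bound for the correction}
Fix all the signs, with \(\be_0=\bw\). Let \(\Pi_j\bA\) keep row and column
\(j\) of \(\bA\) and set all other entries to zero. For \(j\ne k\),
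\eqref{eq:norm} gives
\begin{equation}\label{eq:Pi}
 |\Pi_j\bA|^2=3\sum_lA_{jl}^2+5\ave_b(\bA\be_b)_j^2,\qquad
 |\Pi_j\Pi_k\bA|^2=8A_{jk}^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:Pisum}
 \sum_j|\Pi_j\bA|^2\le5|\bA|^2,\qquad
 \sum_{j\ne k}|\Pi_j\Pi_k\bA|^2\le8|\bA|^2,\qquad
 |\Pi_j\Pi_k\bA|\le2|\Pi_j\bA| .
\end{equation}
For a given pair \((j,k)\), write
\[
 \bG^{jk}(s,t)=\bA_0+s\bA_1+t\bA_2+st\bA_3,
\]
where \(\bA_3=\Pi_j\Pi_k\bG\), \(\bA_1=\Pi_j\bG-\bA_3\) and
\(\bA_2=\Pi_k\bG-\bA_3\). When \(\bA_0\ne\bm0\), put
\[
 a_i=\frac{|\bA_i|}{|\bA_0|},\qquad \gamma_{jk}=a_1a_2+a_3,\qquad
 \nu_{jk}=\max\Bigl\{a_2,\frac{a_2+a_3}{1+a_1}\Bigr\}.
\]

\begin{lemma}\label{lem:derivatives}
If \(\bA_0\ne\bm0\), then
\(|\partial_s\partial_tg_{jk}|\le CM^9\gamma_{jk}\) on \([-1,1]^2\), and
\[
 |R_{jk}|\le CM^9\gamma_{jk}\min(1,\gamma_{jk}^2,\nu_{jk}^2).
\]
\end{lemma}
\begin{proof}
Regard \(\tau\) as a function of \((x_0,\ldots,x_M)\). Differentiate its
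defining equation \(m\le6\) times in directions of maximum norm at most one.
This expresses \(D^m\tau\cdot\ave_b\ell'(x_b-\tau)\) as an average of terms
\(\ell^{(i)}(x_b-\tau)\), \(1\le i\le m\), multiplied by polynomials in the
direction coordinates and the lower derivatives of \(\tau\). Since
\(|\ell^{(i)}|\le C\ell'\), induction gives \(|D^m\tau|\le C\). Further,
\(|\be_b^\top\bA\be_b|\le\sqrt{M+1}\,|\bA|\), and the norm is Euclidean, so
the \(m\)th derivative of \(x_b\) with respect to \(\bA\) has norm at most
\(CM^{3/2}|\bA|^{-m}\). By the chain rule,
\begin{equation}\label{eq:Dpsi}
 \bigl|D^m\psi(\bA)[\bm B_1,\ldots,\bm B_m]\bigr|
 \le CM^9\prod_{i=1}^m\frac{|\bm B_i|}{|\bA|},\qquad1\le m\le6 .
\end{equation}

Now take \(\bA=\bG^{jk}(s,t)\), whose partial derivatives are
\(\bm P=\bA_1+t\bA_3\) and \(\bm Q=\bA_2+s\bA_3\). By \eqref{eq:Pisum}, the
commuting projections \(\Pi_j\) and \(\Pi_k\) have norm at most \(\sqrt5\).
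Each of the four summands of \(\bA\) therefore has norm at most \(C|\bA|\),
that is,
\[
 |\bA|\ge c\,u|\bA_0|,\qquad u=1+|s|a_1+|t|a_2+|st|a_3 .
\]
Since \((a_1+|t|a_3)(a_2+|s|a_3)=a_1a_2+a_3(u-1)\), we obtain
\[
 \frac{|\bm P||\bm Q|}{|\bA|^2}+\frac{|\bA_3|}{|\bA|}\le C\gamma_{jk},\qquad
 \frac{|\bm Q|}{|\bA|}\le C\,\frac{a_2+|s|a_3}{1+|s|a_1}\le C\nu_{jk}.
\]
The last step uses monotonicity of the fraction in \(|s|\in[0,1]\).

The derivative \(\partial_s^m\partial_t^{m'}g_{jk}\) is a linear combination,
over \(0\le i\le\min(m,m')\), of \(D^{m+m'-i}\psi(\bA)\) applied to \(m-i\)
copies of \(\bm P\), \(m'-i\) copies of \(\bm Q\) and \(i\) copies of
\(\bA_3\). For \((m,m')=(1,1)\), \((3,3)\) and \((1,3)\), \eqref{eq:Dpsi}
bounds it by \(CM^9\) times \(\gamma_{jk}\), \(\gamma_{jk}^3\) and
\(\gamma_{jk}\nu_{jk}^2\), respectively. Finally, apply in each variable one
of the bounds \(|(\mathcal O_s-\mathcal D_s)g|\le2\sup|g'|\) and
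\(|(\mathcal O_s-\mathcal D_s)g|\le\sup|g'''|/6\), with suprema over
\([-1,1]\).
\end{proof}

The next lemma is the reason for the choice \eqref{eq:norm}. It bounds a sum
of order \(L^2\) terms by a maximum.

\begin{lemma}\label{lem:max}
If \(\bG^{jk}(0,0)\ne\bm0\) for all \(j\ne k\), then
\(|R|\le CM^9\max_{j\ne k}\gamma_{jk}\).
\end{lemma}
\begin{proof}
For \(\bA\ne\bm0\), put \(\vartheta_j(\bA)=|\Pi_j\bA|/|\bA|\). Call \(j\)
light for \(\bA\) if \(\vartheta_j(\bA)\le1/10\), and heavy otherwise. By
\eqref{eq:Pisum}, \(\sum_j\vartheta_j(\bA)^2\le5\), so at most \(500\)
indices are heavy.

If \(j\) and \(k\) are both light for \(\bG\), then \eqref{eq:Pisum} gives
\(|\bA_0|\ge0.6|\bG|\), \(|\bA_1|\le3|\Pi_j\bG|\) and
\(|\bA_2|\le3|\Pi_k\bG|\). Hence
\begin{equation}\label{eq:light}
 \gamma_{jk}\le C\bigl\{\vartheta_j(\bG)\vartheta_k(\bG)
      +|\Pi_j\Pi_k\bG|/|\bG|\bigr\},
\end{equation}
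and the sum of \(\gamma_{jk}^2\) over such pairs is at most \(C\).

Next fix \(j\) heavy for \(\bG\), and put \(\bG'=\bG-\Pi_j\bG\ne\bm0\).
Suppose that \(k\ne j\) is light for both \(\bG\) and \(\bG'\). We have
\(\bA_2=\Pi_k\bG'\), \(\bA_0=\bG'-\Pi_k\bG'\) and
\(\bA_0+\bA_1=\bG-\Pi_k\bG\). Therefore
\[
 a_2\le2\vartheta_k(\bG'),\qquad
 \frac{a_2+a_3}{1+a_1}\le\frac{5|\Pi_k\bG|}{|\bG-\Pi_k\bG|}
 \le6\vartheta_k(\bG),
\]
and the sum of \(\nu_{jk}^2\) over these \(k\) is at most \(C\). At most
\(1000\) other indices \(k\) remain for each heavy \(j\). Since
\(R_{jk}=R_{kj}\), all pairs have been covered, and
Lemma~\ref{lem:derivatives} gives the result.
\end{proof}

\section{Moment bounds and the null rejection probability}\label{app:size}
Constants may now depend on \(q\), \(K\) and \(\alpha\). We use two standard
inequalities. For real martingale differences \(d_l\), the square-function
inequality of \citet{Burkholder1973} and Minkowski's inequality give
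\begin{equation}\label{eq:burk}
 \Bigl\|\sum_ld_l\Bigr\|_{L^q}^2\le C\sum_l\|d_l\|_{L^q}^2 .
\end{equation}
For independent centered vectors \(\bm d_l\) in a Hilbert space, Rosenthal's
inequality \citep{Pinelis1994} gives
\begin{equation}\label{eq:ros}
 \E\Bigl\|\sum_l\bm d_l\Bigr\|^{2q}
 \le C\Bigl\{\Bigl(\sum_l\E\|\bm d_l\|^2\Bigr)^q
      +\sum_l\E\|\bm d_l\|^{2q}\Bigr\}.
\end{equation}

\subsection{Moments of the block contrasts}
For a block of size \(m\) from either sample,
\begin{equation}\label{eq:Sdecomp}
 \bm S=\frac1m\sum_a\beps_a\beps_a^\top
       -\frac1{m(m-1)}\sum_{a\ne a'}\beps_a\beps_{a'}^\top,
\end{equation}
and the two terms are uncorrelated. Accordingly,
\(\bY_j=\bY_j^o+\bY_j'\), where \(\bY_j^o\) is the difference of the block
averages of the features and \(\E\bY_j'=\bm0\). As in
\citet[Proposition~1]{Wang2026a}, the covariance matrices of \(\bY_j^o\),
\(\bY_j'\) and \(\bY_j\) are
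\[
 \bW^o=\sum_i\frac{\bm\Omega_i}{m_i},\qquad
 \bW'=\sum_i\frac{\bm\Gamma_i}{m_i(m_i-1)},\qquad \bW=\bW^o+\bW'.
\]
Put \(\bL=\E\bY_1\bY_1^\top=\bW+\bD\bD^\top\), \(h=\|\bL\|_F\) and
\(\|\bv\|_\Lambda^2=\bv^\top\bL\bv\). Then
\(\E G_{12}^2=\E\|\bY_1\|_\Lambda^2=h^2\).

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass:moment},
\(\|\bv^\top(\bY_1-\bD)\|_{L^q}^2\le C\bv^\top\bW\bv\) for all \(\bv\), and
\(\|G_{12}\|_{L^q}\le Ch\). For every positive semidefinite \(\bm B\),
\begin{equation}\label{eq:quad}
 \|\bY_1^\top\bm B\bY_1\|_{L^{q/2}}\le C\tr(\bm B\bL),\qquad
 \Pp\{\bY_1^\top\bm B\bY_1\ge\tr(\bm B\bL)/2\}\ge c .
\end{equation}
\end{lemma}
\begin{proof}
We first pass from quadratic to linear forms, following
\citet[Appendix~E]{Wang2026a}. Let \(T=(\bm u^\top\beps_1)^2\).
Assumption~\ref{ass:moment} and H\"older's inequality give
\[
 \|T-\E T\|_{L^q}\le C\|T-\E T\|_{L^1}\le2C\,\E T .
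\]
Hence \(\|\bm u^\top\beps_1\|_{L^q}\le C\|\bm u^\top\beps_1\|_{L^2}\). For
any random vector with this property, diagonalization and Minkowski's
inequality bound the \(L^{q/2}\) norm of a nonnegative quadratic form by
\(C\) times its mean. Conditioning on \(\beps_2\) then gives
\(\|\beps_1^\top\bA\beps_2\|_{L^q}\le C\|\beps_1^\top\bA\beps_2\|_{L^2}\).

Take the inner product of \eqref{eq:Sdecomp} with a symmetric matrix \(\bA\).
Apply \eqref{eq:burk} once to the centered first sum and twice to the second.
Each has \(L^q\) norm at most \(C\) times its \(L^2\) norm. The two sums are
uncorrelated and the samples are independent, so the first assertion follows.
It implies \(\|\bv^\top\bY_1\|_{L^q}\le C\|\bv\|_\Lambda\). The argument just
used now gives the first bound in \eqref{eq:quad} and the bound for
\(G_{12}\). The second bound in \eqref{eq:quad} is the Paley--Zygmund
inequality with exponent \(q/2>1\).
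\end{proof}

\subsection{The influence of a pair}
Assume \(h>0\). Put \(Z_{jk}^2=\sum_{l\ne j,k}\|\bY_l\|_\Lambda^2\) and, for
a small constant \(c_0>0\), define
\[
 E_{jk}=\bigl\{\|\bG^{jk}(0,0)\|_F^2\ge c_0LZ_{jk}^2,\quad
               Z_{jk}^2\ge c_0Lh^2\bigr\}.
\]
This event does not involve \(\bY_j\), \(\bY_k\) or the signs.

\begin{lemma}\label{lem:gamma}
Under Assumption~\ref{ass:moment}, \(c_0\) can be chosen so that
\(\Pp(E_{jk}^c)\le CLe^{-cL}\). If \(H_0\) also holds, then, for every fixed
choice of the signs,
\[
 \E(\gamma_{jk}^q\ind_{E_{jk}})\le CL^{-q}.
\]
\end{lemma}
\begin{proof}
Fix \(l\ne j,k\) and condition on \(\bY_l\). The \(L-3\) variables
\(G_{ll'}^2\), \(l'\ne j,k,l\), are independent. By \eqref{eq:quad}, each is
at least \(\|\bY_l\|_\Lambda^2/2\) with probability at least \(c\). A
binomial tail bound shows that their sum is at least
\(c_0L\|\bY_l\|_\Lambda^2\), except with probability \(Ce^{-cL}\). A union
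bound over \(l\) handles the first inequality defining \(E_{jk}\). The second
follows in the same way from \eqref{eq:quad} with \(\bm B=\bL\).

On \(E_{jk}\) we have \(|\bA_0|\ge c_0Lh\), while
\(|\bA_3|=\sqrt8\,|G_{jk}|\). Thus \(\E(a_3^q\ind_{E_{jk}})\le CL^{-q}\).
Next put \(\bm T_b=\sum_{l\ne j,k}e_{bl}\bY_l\). By \eqref{eq:Pi},
\[
 |\bA_1|^2=3\sum_{l\ne j,k}(\bY_j^\top\bY_l)^2
           +5\ave_b(\bY_j^\top\bm T_b)^2,
\]
and \(|\bA_2|^2\) is the same quadratic form evaluated at \(\bY_k\). Given
the other blocks, these two variables are independent and \(\bA_0\) is fixed.
Hence \eqref{eq:quad} and Jensen's inequality give
\begin{equation}\label{eq:a1a2}
 \E\{(a_1a_2)^q\ind_{E_{jk}}\}
 \le CL^{-q}\Bigl[1+\ave_b
   \E\bigl\{(\|\bm T_b\|_\Lambda/Z_{jk})^{2q}\ind_{E_{jk}}\bigr\}\Bigr].
\end{equation}

The last moment has order \(2q\), but it is self-normalized. Let
\(y=\sqrt L\,h\) and \(\widetilde{\bY}_l=\bY_l\ind\{\|\bY_l\|_\Lambda\le y\}\),
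and let \(N_y\) count the indices with \(\|\bY_l\|_\Lambda>y\). Under
\(H_0\), \(\E\bY_l=\bm0\), so
\(L\|\E\widetilde{\bY}_l\|_\Lambda\le Lh^2/y=y\). Applying the
Cauchy--Schwarz inequality to the large terms, we obtain
\[
 \|\bm T_b\|_\Lambda\le
 \Bigl\|\sum_{l\ne j,k}e_{bl}(\widetilde{\bY}_l-\E\widetilde{\bY}_l)
 \Bigr\|_\Lambda+y+\sqrt{N_y}\,Z_{jk}.
\]
By \eqref{eq:ros}, the first term has \(L^{2q}\) norm at most \(Cy\). The
variable \(N_y\) is binomial with mean at most one, so \(\E N_y^q\le C\).
Since \(Z_{jk}\ge\sqrt{c_0}\,y\) on \(E_{jk}\), the bracket in
\eqref{eq:a1a2} is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}
If \(h=0\), then \(\bG=\bm0\) almost surely and \(\phi_M=\alpha\). Let
\(h>0\). On \(E_{jk}\),
\[
 O_{jk}-R_{jk}=\mathcal O_t\mathcal D_sg_{jk}
     +(\mathcal O_s-\mathcal D_s)\mathcal D_tg_{jk}.
\]
Here \(\mathcal D_sg_{jk}=D\psi(\bA_0+t\bA_2)[\bA_1+t\bA_3]\). The base point
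does not involve \(\bY_j\), and the direction is linear in \(\bY_j\). The
first term is therefore a linear function of \(\bY_j\) whose coefficients are
independent of \(\bY_j\). Likewise, the second term is linear in \(\bY_k\).
Each is bounded by \(2\sup|\partial_s\partial_tg_{jk}|\), so each is
integrable on \(E_{jk}\) by Lemmas~\ref{lem:derivatives} and
\ref{lem:gamma}. Since \(\E\bY_j=\E\bY_k=\bm0\),
\[
 \E\{w_jw_k(O_{jk}-R_{jk})\ind_{E_{jk}}\}=0 .
\]
Together with Lemma~\ref{lem:identity}, this shows that
\[
 \phi^*=\psi(\bG;\bm1)
   -\sum_{j<k}w_jw_k\bigl(R_{jk}\ind_{E_{jk}}+O_{jk}\ind_{E_{jk}^c}\bigr)
\]
has expectation exactly \(\alpha\). Lemmas~\ref{lem:derivatives} and
\ref{lem:gamma} also give \(\|\phi^*\|_{L^2}\le CM^9L^2\).

Let \(E=\bigcap_{j<k}E_{jk}\) and \(\eta=\min(\alpha,1-\alpha)/M\). By
\eqref{eq:psi}, \(\eta\le\psi\le1-\eta\). On \(E\) we have
\(\phi^*=\psi(\bG;\bm1)-R\), and Lemma~\ref{lem:max} gives
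\[
 |\phi_M-\phi^*|\le(|R|-\eta)_+\le\eta^{1-q}|R|^q
 \le CM^{10q-1}\sum_{j<k}\gamma_{jk}^q\ind_{E_{jk}} .
\]
Using Lemma~\ref{lem:gamma} on \(E\) and the Cauchy--Schwarz inequality on
\(E^c\), we conclude that
\[
 |\E\phi_M-\alpha|\le CM^{10q-1}L^{2-q}+CM^9L^2(L^3e^{-cL})^{1/2}
 \le CM^{10q-1}L^{2-q}.
\]
Since \(L\ge n/(2M)\), this proves \eqref{eq:size}.\qed

\subsection{Verification of Remark~\ref{rem:nonrandom}}
Given the unordered values, all \(N\) orderings are equally likely. The
rejection probability therefore changes by at most \(\E(1/N)\). Since
\(\bW\ne\bm0\), some projection \(\bv^\top(\bY_1-\bD)\) is nondegenerate. It
is centered, so Lemma~\ref{lem:moments} and H\"older's inequality show that
it is positive with a probability \(\pi\in[c,1-c]\). If exactly \(b\) of the
\(L\) projections are positive, then \(N\ge\binom Lb\). Hence
\(\E(1/N)\le\sum_{b=0}^L\pi^b(1-\pi)^{L-b}\le(L+1)(1-c)^L\).

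\section{Approximation under alternatives}\label{app:power}
We work along the sequence in Theorem~\ref{thm:power}.

\subsection{The correction is negligible}
Condition on the signs, with \(\be_0=\bw\). The following bounds are uniform
in them. Write
\[
 (\bG\be_b)_j=(\bm1^\top\be_b)\,\bY_j^\top\bD+\rho_{bj},\qquad
 \rho_{bj}=\sum_{l\ne j}e_{bl}\bY_j^\top(\bY_l-\bD)-e_{bj}\bY_j^\top\bD,
\]
and put \(\mu=\{\ave_b(\bm1^\top\be_b)^2\}^{1/2}\) and
\(\rho_j=(\ave_b\rho_{bj}^2+\sum_lG_{jl}^2)^{1/2}\). Jensen's inequality
gives \(\|\bY_j^\top\bD\|_{L^q}\le\|G_{12}\|_{L^q}\). Thus
Lemma~\ref{lem:moments} and \eqref{eq:burk} yield
\(\|\rho_j\|_{L^q}\le C\sqrt L\,h\). By \eqref{eq:Pi} and a union bound,
\[
 \max_j|\Pi_j\bG|=\Op\{L^{1/q}(\mu\|\bD\|_\Lambda+\sqrt L\,h)\}.
\]
With probability tending to one, \(|\bG|\ge c_0Lh\) by
Lemma~\ref{lem:gamma}, and \(\sum_j(\bY_j^\top\bD)^2\ge cL\|\bD\|_\Lambda^2\)
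by \eqref{eq:quad}. The triangle inequality also gives
\[
 \mu\Bigl\{\sum_j(\bY_j^\top\bD)^2\Bigr\}^{1/2}
 \le|\bG|+\Bigl(\sum_j\rho_j^2\Bigr)^{1/2}=\Op(1)\,|\bG| .
\]
Hence \(\max_j\vartheta_j(\bG)=\Op(L^{1/q-1/2})\). In particular, with
probability tending to one all indices are light, and then every \(\bA_0\) is
nonzero. Lemma~\ref{lem:max}, \eqref{eq:light} and \eqref{eq:Pisum} give
\(R=\Op(M^9L^{1/q-1/2})=\op(1)\). It follows that
\begin{equation}\label{eq:reduce}
 \phi_M=\ell(x_0-\tau)+\op(1),
\end{equation}
where from now on \(\bA=\bG\) and \(\be_0=\bm1\) in
\eqref{eq:norm}--\eqref{eq:tau}.

\subsection{The effect of blocking}
Since \(1\le n_i/(m_iL)\le1+1/M\), Assumption~\ref{ass:trace} gives
\begin{equation}\label{eq:WV}
 \bV\preceq\bW^o/L\preceq(1+1/M)\bV,\qquad
 \|\bW'\|_F/L\le C\sqrt J/M .
\end{equation}
Let \(U_{\rm blk}^o\) be \(U_{\rm blk}\) computed from the \(\bY_j^o\).
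Expanding \(\bY_j=\bY_j^o+\bY_j'\) shows that
\[
 \E(U_{\rm blk}-U_{\rm blk}^o)^2
 \le C\Bigl\{\frac{\bD^\top\bW'\bD}L+\frac{\tr(\bW\bW')}{L^2}\Bigr\}
 =o(J+\delta\sqrt J).
\]
Averaging over within-sample permutations is a conditional expectation. It
maps \(U_{\rm blk}\) to \(U_{\rm full}\), and it maps \(U_{\rm blk}^o\) to the
statistic \(U^o\) of \citet{ChenQin2010} computed from the \(\bm Z_{ij}\).
The same bound therefore holds for \(\E(U_{\rm full}-U^o)^2\). Moreover,
\(\E(U_{\rm blk}^o-U^o)^2=\Var(U_{\rm blk}^o)-\Var(U^o)\), where
\begin{align*}
 \Var(U_{\rm blk}^o)
   &=\frac{2\|\bW^o\|_F^2}{L(L-1)}+\frac{4\bD^\top\bW^o\bD}L,\\
 \Var(U^o)
   &=2J+\sum_i\frac{2\tr(\bm\Omega_i^2)}{n_i^2(n_i-1)}+4\bD^\top\bV\bD .
\end{align*}
Using \eqref{eq:WV} again, we obtain
\begin{equation}\label{eq:UU}
 \E(U_{\rm blk}-U_{\rm full})^2=o(J+\delta\sqrt J).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:power}}
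Put
\[
 \kappa=\frac{L\delta}h,\qquad
 z_b=\frac{\be_b^\top\bG\be_b}{\sqrt2\,Lh},\qquad
 \varrho=\frac{|\bG|}{\sqrt2\,LhM},\qquad \widehat\tau=\varrho\tau .
\]
Then \(x_0-\tau=(z_0-\widehat\tau)/\varrho\), and \(\widehat\tau\) is the
point at which the decreasing function
\(H(x)=\ave_b\ell\{(z_b-x)/\varrho\}\) equals \(\alpha\). Since
\(\|\bD\|_\Lambda^2\le\delta h=\kappa h^2/L\), direct calculation gives
\[
 \E z_0=\frac{(L-1)\kappa}{\sqrt2\,L},\qquad \Var(z_0)\le1+2\kappa,\qquad
 \E\|\bG\bm1\|^2\le(1+\kappa)L^2h^2 .
\]
For \(b\ge1\), we have \(\E z_b^2\le1\) and
\(\E\|\bG\be_b\|^2=\E\|\bG\|_F^2\le L^2h^2\). Hence
\(\varrho=\Op\{(1+\kappa)/M\}\). By passing to subsequences, it suffices to
treat two cases.

\paragraph{Divergent signal.}
Suppose that \(\kappa\to\infty\). Then \(z_0/\kappa\to_{\rm p}1/\sqrt2\) and
\(\varrho/z_0\to_{\rm p}0\). The proportion of indices with \(z_b>z_0/4\) is
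\(\op(1)\), so \(H(z_0/2)\to_{\rm p}0\). Thus \(\widehat\tau\le z_0/2\) with
probability tending to one, and \eqref{eq:reduce} gives
\(\phi_M\to_{\rm p}1\). Since \(h\ge L\sqrt J\), we also have
\(\delta/\sqrt J\to\infty\), and \eqref{eq:UU} gives
\(U_{\rm full}/\delta\to_{\rm p}1\). Chebyshev's inequality shows that
\(x^o=O(\sqrt J)\) and \(\beta^o\to1\). Hence \(\phi^o\to_{\rm p}1\), and
both assertions hold.

\paragraph{Bounded signal.}
Suppose that \(\kappa=O(1)\). Then \(\|\bL-\bW\|_F=\delta=O(h/L)\), so
\eqref{eq:WV} gives
\begin{equation}\label{eq:local}
 h\sim L\sqrt J,\qquad \delta=O(\sqrt J),\qquad
 \|\bL/h-\bV/\sqrt J\|_F\to0 .
\end{equation}
By \eqref{eq:UU}, \(z_0=U_{\rm full}/\sqrt{2J}+\op(1)\). By tightness, along
a further subsequence,
\[
 \frac{\bxi^\top\bV\bxi-\tr(\bV)}{\sqrt{2J}}\Rightarrow\zeta,\qquad
 \frac{\|\bD+\bV^{1/2}\bxi\|^2-\tr(\bV)}{\sqrt{2J}}\Rightarrow\zeta_\Delta .
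\]
A Gaussian polynomial \(Q\) of degree two with variance at least one
satisfies \(\Pp(|Q-x|\le u)\le C\sqrt u\) for all \(x\) and \(u>0\)
\citep[Theorem~8]{CarberyWright2001}. Both limits are therefore continuous.
Moreover, \(\zeta\) has the form
\(c_0'N_0+\sum_{i\ge1}c_i'(N_i^2-1)/\sqrt2\), with independent standard normal
\(N_i\), \(c_i'\ge0\) and \(\sum_{i\ge0}(c_i')^2=1\)
\citep[Corollary~1]{WangXu2022}. Its support is an interval, so its
\(1-\alpha\) quantile \(x^*\) is unique, and \(x^o/\sqrt{2J}\to x^*\).

We claim that \(z_0\Rightarrow\zeta_\Delta\), and that \((z_1,z_2)\) converges
to two independent copies of \(\zeta\). This is a Lindeberg argument, as in
\citet{WangXu2022}. Let \(T\) be a fixed multiple of \(z_0\) or a fixed linear
combination of \(z_1\) and \(z_2\). It is affine in each of the independent
vectors \(\bY_j\), respectively \((e_{1j}\bY_j,e_{2j}\bY_j)\). The latter
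have mean zero and covariance \(\diag(\bL,\bL)\). Replace these vectors one
at a time by Gaussian vectors with the same mean and covariance.

At each step \(T=T'+T''\), where \(T'\) does not involve the vector being
replaced and \(T''\) is linear in its centered version. The first two
conditional moments of \(T''\) are unchanged by the replacement. Before and
after it, Lemma~\ref{lem:moments}, \eqref{eq:burk} and
\(\|\bD\|_\Lambda^2\le\kappa h^2/L\) give \(\|T''\|_{L^q}=O(L^{-1/2})\). With
\(q'=\min(q,3)\), we have
\(|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le C|x|^{q'}\). The total change in
\(\E e^{\mathrm iT}\) is therefore \(O(L^{1-q'/2})=o(1)\).

For independent \(\bm g_j\sim N_d(\bD,\bW)\), use
\[
 \sum_{j\ne k}\bm g_j^\top\bm g_k
   =\Bigl\|\sum_j\bm g_j\Bigr\|^2-\sum_j\|\bm g_j\|^2,\qquad
 \sum_j\|\bm g_j\|^2=L\tr(\bW)+\kappa h+\Op(\sqrt L\,h).
\]
By \eqref{eq:WV}, \(\bm E=\bW/L-\bV\) is positive semidefinite and
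\(\|\bm E\|_F=o(\sqrt J)\). Represent \(L^{-1}\sum_j\bm g_j\) as
\(\bD+\bV^{1/2}\bxi+\bm E^{1/2}\bxi'\), with \(\bxi'\) an independent copy of
\(\bxi\). In its squared norm, the terms involving \(\bxi'\) have mean
\(\tr(\bm E)\) and variance \(o(J)\). This proves
\(z_0\Rightarrow\zeta_\Delta\). The Gaussian versions of \(z_1\) and \(z_2\)
are independent. By the same identity, each has the law of
\(\{\bxi^\top\bL\bxi-\tr(\bL)\}/(\sqrt2\,h)+\op(1)\), and \eqref{eq:local}
completes the proof of the claim.

Now use the two-copy argument of \citet{Hoeffding1952}. By the claim and
exchangeability, \(M^{-1}\sum_{b\ge1}\ind\{z_b>x\}\) has mean tending to
\(\Pp(\zeta>x)\) and variance tending to zero. Since
\(\varrho\to_{\rm p}0\), it follows that \(H(x)\to_{\rm p}\Pp(\zeta>x)\) for
every \(x\), and hence \(\widehat\tau\to_{\rm p}x^*\). As \(\zeta_\Delta\)
has no atom at \(x^*\), both \(\phi_M\) and \(\phi^o\) equal
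\(\ind\{z_0>x^*\}+\op(1)\). They are bounded, so
\(\E|\phi_M-\phi^o|\to0\). Finally, \(\E\phi_M\) and \(\beta^o\) both tend to
\(\Pp(\zeta_\Delta>x^*)\).\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\subsection{The upper bound}
There are \(M\) and \(n_0\) such that \(\phi_M\in\mathcal T_\varepsilon\) for
all \(p\) and all \(n\ge n_0\). Otherwise, for each \(M\) we could choose a
model with \(n\ge e^M\) and \(\E\phi_M<\beta^o-\varepsilon\), contradicting
Theorem~\ref{thm:power}. Apply Theorem~\ref{thm:size} with this \(M\).

\subsection{The lower bound}
We offset a small change in variance by a rare large observation, in the
spirit of \citet{BahadurSavage1956}. By symmetry, let \(n=n_1\). It suffices
to take \(p=1\), since zero coordinates can be appended.

\paragraph{The models.}
Let \(P_0=N(0,1)\) be the law of the second sample. Fix a bounded even
function \(v\) with \(\int v\,dP_0=0\) and \(\int x^2v(x)\,dP_0(x)=1\). For a
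constant \(y\ge1\) chosen below, let \(Q\) put mass \(1/2\) at each of
\(\pm(1+y\sqrt n)^{1/2}\). Give the first sample the law
\[
 P_{\theta,\lambda}=P_0+\frac\theta{\sqrt n}\,vP_0+\frac\lambda n(Q-P_0),
 \qquad|\theta|\le1,\quad0\le\lambda\le1 .
\]
For large \(n\), this is a symmetric probability law with
\(P_0/2\le P_{\theta,\lambda}\le2P_0+\lambda Q/n\). Its variance is
\(1+(\theta+y\lambda)/\sqrt n\). We use the models \((\theta,0)\) and the
null models
\[
 (\theta,\lambda)=(-y\lambda,\lambda),\qquad
 0\le\lambda\le\lambda_n=y^{-q}n^{1-q/2}.
\]
In all of them \(\Omega_1\ge1\), \(\Gamma_1\le8\) and
\(\E|X_{11}^2-1|^q\le2\int|x^2-1|^qdP_0+1\). They therefore belong to
\(\mathcal P\) when \(K\ge K_0(q)\).

\paragraph{Smoothness of every power function.}
For any test \(\phi\), the rejection probability \(\beta(\theta,\lambda)\) is
a polynomial. We claim that
\begin{equation}\label{eq:betader}
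 |\partial_\theta^a\partial_\lambda^b\beta|\le C_1\qquad(a+b\le4),
\end{equation}
with \(C_1\) independent of \(\phi\), \(y\), \(n_1\) and \(n_2\). Write
\(P=P_{\theta,\lambda}\). The signed measure
\(\partial_\theta^a\partial_\lambda^bP^{\otimes n}\) is a sum of at most
\(n^b\) coordinate permutations of
\[
 n^{-b}(Q-P_0)^{\otimes b}\otimes\partial_\theta^aP^{\otimes(n-b)},
\]
and \(Q-P_0\) has total variation norm two. Let \(u=d(vP_0)/dP\). This
function is bounded by \(2\sup|v|\) and centered under \(P\). With respect to
\(P^{\otimes(n-b)}\), the last factor has density
\(n^{-a/2}\sum u(x_{i_1})\cdots u(x_{i_a})\), summed over distinct indices.
By orthogonality, the second moment of this density is at most
\(a!\,(2\sup|v|)^{2a}\). This proves \eqref{eq:betader}.

\paragraph{Curvature forced by power.}
In the model \((\theta,0)\), we have \(\Delta=\theta/\sqrt n\) and
\(nV=\Omega_1+2n/n_2\le6\). Hence, for a standard normal \(\xi\) and some
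\(c_1=c_1(\alpha)>0\),
\[
 \beta^o\ge\Pp(|\xi+\theta/\sqrt6|>z_{1-\alpha/2})\ge\alpha+c_1\theta^2 .
\]
Fix \(\theta_0\in(0,1]\) with \(C_1\theta_0^2\le c_1/2\), and set
\(\varepsilon_0=c_1\theta_0^2/8\). Let \(\phi\in\mathcal T_\varepsilon\). If
\(\beta(0,0)>\alpha+\varepsilon_0\), the lower bound is immediate. Otherwise,
Taylor's formula and \eqref{eq:betader} give
\[
 \theta_0^2\,\partial_\theta^2\beta(0,0)
 \ge\beta(\theta_0,0)+\beta(-\theta_0,0)-2\beta(0,0)-C_1\theta_0^4
 \ge2c_1\theta_0^2-4\varepsilon_0-C_1\theta_0^4\ge c_1\theta_0^2 .
\]

\paragraph{Curvature along the null.}
Put \(\pi(\lambda)=\beta(-y\lambda,\lambda)\). Since \(\lambda_n\to0\),
\eqref{eq:betader} shows that
\(\partial_\theta^2\beta(-y\lambda,\lambda)\ge c_1/2\) on \([0,\lambda_n]\)
for large \(n\). On this interval,
\[
 \pi''=y^2\partial_\theta^2\beta-2y\,\partial_\theta\partial_\lambda\beta
        +\partial_\lambda^2\beta
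 \ge c_1y^2/2-C_1(2y+1)\ge1,
\]
once \(y\) is a sufficiently large constant depending on \(\alpha\). Thus
\(\pi(0)-2\pi(\lambda_n/2)+\pi(\lambda_n)\ge\lambda_n^2/4\). At least one of
these three null rejection probabilities differs from \(\alpha\) by
\(\lambda_n^2/16=y^{-2q}n^{2-q}/16\) or more.\qed

\end{document}
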